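# THE PRICE OF JOINT CONVEXITY IN BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex-concave procedure of Shen et al. for bilevel optimization requires a lower-level objective that is jointly convex in both variables. We determine the cost of extending it, by reformulation, to objectives that are convex only in the lower-level variable. We assume a fixed compact convex lower-level feasible set, and an objective that is Lipschitz and smooth in an upper-level variable from the unit ball of $\mathbb R^d$. The cost of a reformulation with accuracy $\epsilon$ is its condition number: the range of its value function divided by its tolerance. This is $\mathcal O(1/\epsilon)$ for problems that are already jointly convex. If the upper-level variable is kept, we prove that the optimal worst-case condition number is $\Theta\big(\frac d\epsilon\log(1+\frac1{d\epsilon})\big)$, for all $d$ and all small $\epsilon$. The lower bound holds even for linear lower-level programs. If the upper-level variable may be replaced, an exact reformulation attains $\mathcal O(1/\epsilon)$.

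***Index Terms*—** Bilevel optimization, joint convexity, convex-concave procedure, lower bound

## 1. INTRODUCTION

This paper concerns the bilevel problem

$$\min_{x\in B,\,y\in Y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in Y}g(x,y')\tag{1}$$

where $B$ is the Euclidean unit ball of $\mathbb R^d$, $Y\subset\mathbb R^{d_y}$ is compact and convex, and $g$ is convex in $y$.

Shen, Paternain, Liu, Kompella and Chen [1] relax the constraint to $g(x,y)-v(x)\le\epsilon$, where $v(x):=\min_{y\in Y}g(x,y)$. Their method, CCCP-BO, linearizes $v$ at each step and reduces a squared projected-gradient residual at the rate $\mathcal O(1/K)$. It needs no strong convexity, but it needs $g$ to be convex in $(x,y)$ jointly. This excludes even $g(x,y)=-xy$, the basic interaction in pricing problems and Stackelberg games.

To extend the result, one can replace $g$ by a jointly convex function with nearly the same approximate minimizers. The replacement may need a much smaller tolerance relative to its size, which erodes the constraint qualification that the relaxation was meant to provide. We determine how large this loss must be.

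### 1.1. Related works

**Value-function methods.** Difference-of-convex methods for jointly convex lower levels were developed in [2, 3, 1]. For regularized regression, [3] obtains joint convexity by changing the hyperparameters from penalty weights to constraint levels. Other works avoid joint convexity through Moreau envelopes [4, 5] or minimax penalties [6].

**Representation results.** Continuous maps are solution maps of parametric convex programs [7], and the expressive power of polynomial bilevel programs is studied in [8]. These results do not quantify the loss in tolerance. Quadratic regularization in the manner of [9, 10] gives condition number $\mathcal O(\epsilon^{-2})$ in our setting. Our use of martingales to test a convex function follows the tree argument of [10] for difference-of-convex approximation in Banach spaces.

**Lower bounds.** Bilevel lower bounds such as [11, 12] count oracle calls. We know of no earlier quantitative lower bound on jointly convex reformulations.

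### 1.2. Our contribution

Let $\Lambda:=d\log\big(1+\frac1{d\epsilon}\big)$. Under Assumption 1 below, we prove the following.

**C1) A lower bound for all reformulations that keep $x$.** For every $d$ and every $\epsilon$ below an absolute constant, there is a linear lower-level program whose jointly convex reformulations all have condition number $\Omega(\Lambda/\epsilon)$. Once $d\ge1/\epsilon$, the relative tolerance must fall from $\epsilon$ to order $\epsilon^2$.

**C2) A matching construction.** Condition number $\mathcal O(\Lambda/\epsilon)$ is always attainable. In fixed dimension, this improves $\epsilon^{-2}$ to $\epsilon^{-1}\log(1/\epsilon)$.

**C3) No loss with a new upper-level variable.** An explicit, exact reformulation has condition number $\mathcal O(1/\epsilon)$. Through it, the guarantee of [1] applies without joint convexity of $g$.

C1 bounds conditioning and is not an oracle lower bound. C2 is an existence result, and we do not claim that its reformulation is cheap to evaluate.

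## 2. PRELIMINARY

This section fixes the problem class and defines the cost of a reformulation.

**Assumption 1.** *$Y$ is nonempty, compact and convex. The function $g$ is continuous on $\mathbb R^d\times\mathbb R^{d_y}$ and convex in $y$. For each $y\in Y$, the gradient $\nabla_xg(\cdot,y)$ exists on $B$, has norm at most $1$, and is $1$-Lipschitz there.*

Write $z:=(x,y)$, $h:=g-v$ and $F_\epsilon:=\{z\in B\times Y:h(z)\le\epsilon\}$. For a jointly convex lower level $G$ with value function $V$ and tolerance $\tau$, CCCP-BO iterates

$$z_{k+1}=\mathrm{Proj}_{D_k}\big(z_k-\nabla f(z_k)/\rho\big),\qquad D_k:=\{z:G(z)-V(x_k)-\langle\xi_k,x-x_k\rangle\le\tau\},$$

where $\xi_k\in\partial V(x_k)$ and $z$ ranges over the problem's closed convex domain.

**Proposition 2.1** ([1, Lemma 4.1 and Theorem 4.3])**.** *Let $G$ be finite and jointly convex, let $f$ be $L$-smooth and bounded below, and let $\rho\ge L$. If $G-V\le\tau$ at $z_1$, then the same holds at every iterate, and*

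$$\min_{k\le K}\|\rho(z_k-z_{k+1})\|^2\le 2\rho\,(f(z_1)-\inf f)/K.\tag{2}$$

**Definition 2.2.** *An $\epsilon$-model of $g$ is a jointly convex $G:B\times Y\to\mathbb R\cup\{+\infty\}$ with a tolerance $\tau>0$, such that $V(x):=\inf_{y\in Y}G(x,y)$ is finite and*

$$F_0\subseteq\{z:G(z)-V(x)\le\tau\}\subseteq F_\epsilon.$$

*Its condition number is $\kappa:=(\sup_BV-\inf_BV)/\tau$.*

Thus a model keeps all exact solutions and admits only $\epsilon$-solutions. The value $+\infty$ allows jointly convex lower-level constraints. If $g$ is jointly convex, then $(g,\epsilon)$ is a model with $\kappa\le2/\epsilon$.

The number $1/\kappa$ is the Slater margin of $D_k$ after $V$ is scaled to unit range. Although $\kappa$ is absent from (2), it can govern the actual progress of the method. For example, take $G=\tau(\kappa x^2+y)$ on $[-1,1]\times[0,2]$ with $\kappa\ge2$, and let $f=-x-y$, $\rho=1$ and $z_1=(0,1)$. The step $e=x_{k+1}-x_k$ minimizes $(1-e)^2+(y_k+\kappa e^2)^2$ over its feasible range. By induction, $0\le e\le1/\kappa$ and $y_{k+1}=1-\kappa e^2\ge1/2$. Reaching the relaxed solution $(1,1)$ therefore takes at least $\kappa$ steps, although the relaxed feasible set does not depend on $\kappa$.

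We use two known facts about log-concave distributions.

**Proposition 2.3.** *(i) If a probability density on $\mathbb R^n$ is proportional to $e^{-U}$ with $U$ convex and possibly infinite, then $\mathbb EU\le\inf U+n$ [13]. (ii) A centered log-concave real random variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [14].*

## 3. JOINTLY CONVEX REFORMULATIONS

We first construct a model in the original variables, and then an exact reformulation with a new upper-level variable.

For $y\in Y$, the function $\phi_y(x):=\frac12\|x\|^2-g(x,y)$ is convex on $B$. Extend it to $\mathbb R^d$ as the supremum of its tangent planes at points of $B$, and put $\phi:=\sup_{y\in Y}\phi_y$. These functions are convex and $2$-Lipschitz, and $h(x,y)=\phi(x)-\phi_y(x)$ on $B\times Y$.

### 3.1. Keeping the upper-level variable

Convexity gives $2\phi_y(x)\le\phi_y(w)+\phi(2x-w)$. Hence, for $w,x\in B$ and $y\in Y$,

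$$h(w,y)-2h(x,y)\le S(w,x):=\phi(w)-2\phi(x)+\phi(2x-w).\tag{3}$$

The next lemma bounds $S$ by a Bregman divergence $D_V(x,w):=V(x)-V(w)-\langle\nabla V(w),x-w\rangle$. It applies the log-Laplace transform behind the entropic barrier [14] at many scales.

**Lemma 3.1.** *For every $\epsilon>0$, there is a smooth convex $V$ with $\|\nabla V\|=\mathcal O(\Lambda)$ on $B$ such that $S(w,x)\le\epsilon+D_V(x,w)$ for all $w,x\in B$.*

*Proof.* If $\phi$ is affine, take $V=0$. Otherwise, for $\beta>0$ define

$$\Phi_\beta(x):=\beta\log\int\exp\Big(\frac{\langle p,x\rangle-\phi^*(p)}\beta\Big)\,dp,$$

where $\phi^*$ is the convex conjugate and the integral is over the affine hull of $\operatorname{dom}\phi^*\subseteq2B$. Let $\mu_x$ be the log-concave distribution proportional to the integrand. Then $\Phi_\beta$ is smooth and convex, and $\nabla\Phi_\beta(x)=\mathbb E_{\mu_x}p$ has norm at most $2$.

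Proposition 2.3(i) gives $\mathbb E_{\mu_x}[\phi(x)+\phi^*(p)-\langle p,x\rangle]\le\beta d$. Averaging $\phi(x')\ge\langle p,x'\rangle-\phi^*(p)$ over $\mu_x$ then yields, for all $x,x'\in\mathbb R^d$,

$$\phi(x')\ge\phi(x)+\langle\nabla\Phi_\beta(x),x'-x\rangle-\beta d.$$

Fix $w,x\in B$ and let $F(t):=\Phi_\beta(w+t(x-w))/\beta$. Use the last inequality to bound $\phi(x)$ from the two base points $w$ and $2x-w$. Adding the results gives

$$S(w,x)\le\beta\big(2d+F'(2)-F'(0)\big).\tag{4}$$

The derivatives $F''$ and $F'''$ are the second and third central moments of the log-concave variable $\langle p,x-w\rangle/\beta$. By Proposition 2.3(ii), either $F''\equiv0$ or $(F'')^{-1/2}$ is $1$-Lipschitz. If $F''(0)\le1/16$, then $F''\le1/4$ on $[0,2]$, and (4) gives $S\le3\beta d$. Otherwise $F''\ge1/25$ on $[0,1]$. Therefore

$$S(w,x)>3\beta d\quad\Longrightarrow\quad D_{\Phi_\beta}(x,w)\ge\beta/50.\tag{5}$$

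Set $\beta_j:=2^j\epsilon/(3d)$ and

$$V(x):=16\min\{d,1/\epsilon\}\|x\|^2+300d\sum_{j\ge0:\ 2^j\epsilon<1/d}\Phi_{\beta_j}(x).$$

Counting the terms shows that $\|\nabla V\|=\mathcal O(\Lambda)$ on $B$.

If $S\le\epsilon$, there is nothing to prove. If $\epsilon<S\le1/d$, choose $j$ with $2^j\epsilon<S\le2^{j+1}\epsilon$. Then (5) gives $S\le6d\beta_j\le D_V(x,w)$. If $S>\max\{\epsilon,1/d\}$, then $S\le4\|x-w\|$ gives $S\le\min\{d,1/\epsilon\}S^2\le D_V(x,w)$. □

**Theorem 3.2.** *Under Assumption 1, for every $\epsilon>0$ there is an $\epsilon$-model with $\kappa=\mathcal O(\Lambda/\epsilon)$. Its objective is finite and convex on $\mathbb R^d\times\mathbb R^{d_y}$, and its relaxed feasible set contains $F_{\epsilon/4}$.*

*Proof.* Take $V$ from Lemma 3.1 with accuracy $\epsilon/2$, and define

$$G(x,y):=\max_{w\in B}\Big\{V(w)+\langle\nabla V(w),x-w\rangle+\tfrac12\big(h(w,y)-\tfrac\epsilon2\big)_+\Big\}.$$

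Each term is jointly convex in $(x,y)$, so $G$ is too. On $B\times Y$ we have

$$\tfrac12\big(h-\tfrac\epsilon2\big)_+\le G-V\le h.$$

The first inequality follows by choosing $w=x$, and the second follows from (3) and Lemma 3.1. Hence $V$ is the value function of $G$, and $\tau=\epsilon/4$ gives the claim. □

### 3.2. Replacing the upper-level variable

Now let the upper level choose $p\in3B$, and let the lower level choose $z=(x,y)\in B\times Y$ to minimize

$$\widehat G(p,z):=\max_{w\in B}\big\{g(w,y)-\|w\|^2+\langle p,w\rangle\big\}+\phi(x)+\tfrac12\|x-p\|^2.$$

The first term is the classical partial conjugate of a saddle function [15]. Evaluating $\widehat G$ takes one strongly concave maximization and one solve of the original lower level.

**Theorem 3.3.** *Under Assumption 1, $\widehat G$ is jointly convex and has value function $\widehat V(p)=\frac12\|p\|^2$. For every $\epsilon\ge0$, the set $\{\widehat G-\widehat V\le\epsilon\}$ projects exactly onto $F_\epsilon$. At tolerance $\epsilon>0$, the condition number is $9/(2\epsilon)$.*

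*Proof.* All three terms of $\widehat G$ are jointly convex. Since $\phi(x)=\frac12\|x\|^2-v(x)$ on $B$, the function $\Gamma:=\widehat G-\frac12\|p\|^2$ equals

$$\max_{w\in B}\big\{g(w,y)-\|w\|^2+\langle p,w\rangle\big\}-\big\{v(x)-\|x\|^2+\langle p,x\rangle\big\}.$$

The expression in the first braces is concave in $w$ and convex in $y$. The minimax theorem therefore gives $\min_z\Gamma(p,z)=0$.

Choosing $w=x$ shows that $\Gamma(p,z)\ge h(z)$. Equality holds at $p(z):=2x-\nabla_xg(z)\in3B$, because $w=x$ is then a maximizer. This proves the projection claim. Finally, $\widehat V$ has range $9/2$ on $3B$. □

**Corollary 3.4.** *Let Assumption 1 hold, and let $f$ and $\rho$ be as in Proposition 2.1. Run CCCP-BO on $\widehat G$ with tolerance $\epsilon>0$ from a feasible point. Then every $z_k$ lies in $F_\epsilon$, and the iterates $(p_k,z_k)$ satisfy (2). If $\nabla_xg$ is also Lipschitz on $B\times Y$, then each fixed point $(\bar p,\bar z)$ with $\|\bar x\|<1$ is stationary on $F_\epsilon$: for some constant $C$,*

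$$\langle\nabla f(\bar z),z-\bar z\rangle\ge-C\|z-\bar z\|^2\qquad\forall z\in F_\epsilon.$$

*Proof.* The first claims follow from Theorem 3.3 and Proposition 2.1. At a fixed point, $\langle\nabla f(\bar z),z-\bar z\rangle\ge0$ on $\{Q\le\epsilon\}$, where $Q:=\Gamma+\frac12\|p-\bar p\|^2$ is jointly convex.

Suppose $\bar p\ne p(\bar z)$. Then the interior point $\bar x$ is not a maximizer over $w$, so $\Gamma(\bar p,\bar z)>\Gamma(p(\bar z),\bar z)$. Since $\Gamma$ is convex in $p$, moving $p$ slightly toward $p(\bar z)$ makes $Q<\epsilon$. The inner product is thus nonnegative for all $z\in B\times Y$ near $\bar z$, and hence on all of $B\times Y$.

Suppose $\bar p=p(\bar z)$. For $z\in F_\epsilon$, we have $Q(p(z),z)\le\epsilon+\delta$ with $\delta=\mathcal O(\|z-\bar z\|^2)$. Mix in a point where $Q=0$ with weight $\delta/(\epsilon+\delta)$. This restores $Q\le\epsilon$ and moves $z$ by $\mathcal O(\delta/\epsilon)$, which gives the claim. □

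## 4. LOWER BOUND BY A MARTINGALE ARGUMENT

This section shows that Theorem 3.2 is optimal. The first lemma forces the value function of every model to grow along certain mean-zero steps.

**Lemma 4.1.** *Let $g$ be affine in $y$, let $(G,\tau)$ be an $\epsilon$-model, and put $W:=(\epsilon/\tau)V$. If $z^+,z^-\in F_0$ have midpoint $(\bar x,\bar y)$, then*

$$\tfrac12W(x^+)+\tfrac12W(x^-)-W(\bar x)\ge h(\bar x,\bar y)-\epsilon.$$

*Proof.* Let $A:=\tau+\frac12V(x^+)+\frac12V(x^-)-V(\bar x)$. Convexity gives $A\ge\tau$ and $G(\bar x,\bar y)-V(\bar x)\le A$.

Fix $0<\theta<\tau/A$ and let $y_\theta:=\theta\bar y+(1-\theta)y_0$. If $y_0$ minimizes $G(\bar x,\cdot)$ accurately enough, then $G(\bar x,y_\theta)-V(\bar x)<\tau$. Since $h$ is nonnegative and affine in $y$, we get $\theta h(\bar x,\bar y)\le h(\bar x,y_\theta)\le\epsilon$. Letting $\theta\to\tau/A$ proves the claim. □

The proof uses the inclusion in $F_\epsilon$ only where $G-V<\tau$. Our lower bounds therefore also cover models with auxiliary lower-level variables, which can be removed by taking an infimum. Note that $W$ is convex and has range $\epsilon\kappa$.

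**Lemma 4.2.** *Let $g=-x_1y$, $Y=[0,1]$ and $\epsilon\le1/8$. Every $\epsilon$-model has $\epsilon\kappa\ge\frac18\lfloor\log_2\frac1{4\epsilon}\rfloor$.*

*Proof.* Restrict $W$ to the first axis and set $u(r):=(W(-r)-W(0))/r$. For $4\epsilon\le r\le1/2$, Lemma 4.1 with the points $(0,1)$ and $(-2r,0)$ gives $u(2r)-u(r)\ge\frac12-\frac\epsilon r\ge\frac14$. Convexity gives $u(r)\ge W(0)-W(1)$. Summing over dyadic $r$ yields $W(-1)-2W(0)+W(1)\ge\frac14\lfloor\log_2\frac1{4\epsilon}\rfloor$. □

To gain a factor $d$, we repeat a logarithmic gain $\Omega(d)$ times along a martingale that stays in a bounded ball. The places where the gains occur must be far enough apart to belong to a single lower-level problem. We separate them using extra coordinates and the following lemma.

**Lemma 4.3.** *There is a $1$-separated set $A_N\subset\mathbb R^N$, colored with $2^N$ colors, with the following property. From any point of $\mathbb R^N$ and for any color, some finitely supported mean-zero step of length at most $61$ lands on points of that color.*

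*Proof.* Let $P$ be a maximal $15$-separated set. Go through all pairs of a center $p\in P$ and a color. For each pair, choose a point within distance $15$ of $p$ and at distance at least $1$ from all earlier choices. Only centers within distance $31$ of $p$ can interfere, and a volume comparison shows that there are at most $6^N$ of them. Since $12^N$ unit balls cannot cover a ball of radius $15$, the choice is possible.

Every color now occurs within distance $30$ of every point. For any $a$ and any unit vector $u$, a point $a'$ within distance $30$ of $a+31u$ has $\|a'-a\|\le61$ and $\langle u,a'-a\rangle>0$. By the separation theorem, $a$ is in the convex hull of the points of each color within distance $61$ of it. □

### 4.1. The martingale

Fix $\eta>0$ and an integer $1\le n\le1/(2\eta)$. Let $s:=1/n$, and let $m=2^\ell\ge2$ be the largest power of two with $m\eta\le s$. All coin flips below are independent.

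**One round.** A round on $I\subseteq\{1,\dots,n\}$ is a martingale $\zeta=(\zeta_1,\dots,\zeta_n,\alpha)\in\mathbb R^n\times\mathbb R^2$ started at $0$. Call $\|\alpha\|^2-\zeta_i$ the *slack* of $i$. Initially, the coordinates in $I$ are *live*. Repeat the following two steps $m$ times.

1. Move $\alpha$ by $\pm\sqrt\eta$ in a direction orthogonal to $\alpha$, using a fixed direction when $\alpha=0$. Each live coordinate now has slack $\eta$.
2. For each live $i$ in turn, *bet* repeatedly: when its slack is $r$, move $\zeta_i$ by $\pm r$ with equal probability. Stop when the slack is $0$ or $m\eta$. In the latter case, $i$ ceases to be live.

Finally, move each $\zeta_i$ with $i\in I$ to $\pm s$ by a mean-zero step.

Throughout the round, $|\zeta_i|\le s$ and $\|\alpha\|^2\le s$, so $\|\zeta\|^2\le2s$. All slacks are nonnegative before the final move.

In one repetition, a live coordinate places a bet of size $2^a\eta$ with probability $2^{-a}$ for each $0\le a<\ell$, and it ceases to be live with probability $1/m$. Its expected number of live repetitions is $m(1-(1-1/m)^m)\ge m/2$. Since $m\eta>s/2$,

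$$\mathbb E[\text{total size of the bets in a round}]\ge|I|\,\ell s/4.\tag{6}$$

**A walk that records the rounds.** Let $J$ be the least integer with $16^J>n$. For $0\le t\le n$, put $t_j:=16^j\lfloor t/16^j\rfloor$. Define a walk $b_t\in\mathbb Z^n$ with $b_0=0$ as follows. Coordinate $i$ is *free* at time $t$ if

$$|b_{t,i}-b_{t_j,i}|<8^j\quad\text{for all }1\le j\le J.$$

Free coordinates take independent fair $\pm1$ steps, and the others stay fixed. Then, for $0\le j\le J$,

$$\|b_t-b_{t_j}\|_\infty\le8^j,\qquad\mathbb E(b_{t,i}-b_{t_j,i})^2\le16^j.\tag{7}$$

By Chebyshev's inequality, a given coordinate fails to be free at a given time with probability at most $\sum_{j\ge1}4^{-j}=1/3$.

For a shift $\omega\in[0,1)$ and $0\le j<J$, define $q_t^j\in\mathbb Z^n$ by $q^j_{t,i}:=\lfloor8^{-j}b_{t_j,i}+\omega\rfloor$. Call $i$ *$j$-safe* at time $t$ if

$$2^{-j}\le8^{-j}b_{t,i}+\omega-q^j_{t,i}\le1-2^{-j}.$$

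For an independent uniform $\omega$, this fails with probability at most

$$2\cdot2^{-j}+8^{-j}\,\mathbb E|b_{t,i}-b_{t_j,i}|\le3\cdot2^{-j}.$$

Call $t$ *good* if, for each $0\le j<J$, at most $108(3/4)^jn$ coordinates are not $j$-safe. By Markov's inequality, $t$ fails to be good with probability at most $\sum_{j\ge0}(2/3)^j/36=1/12$. We can therefore fix $\omega$ so that

$$\sum_{t<n}\Pr(t\text{ is not good})\le n/12.\tag{8}$$

**Extra coordinates.** Let $\theta_j:=11000(3/4)^j$ and $d_j:=\lceil5n\sqrt{\theta_j}\rceil$. With $\lambda:=\theta_j^{-1/2}$, the number of integer vectors with $\|q\|_1\le\theta_jn$ is at most

$$e^{\lambda\theta_jn}\Big(\sum_{a\in\mathbb Z}e^{-\lambda|a|}\Big)^n\le e^{\lambda\theta_jn+2n/\lambda}\le2^{d_j}.$$

Greedy coloring thus gives a map $\chi_j$ from $\mathbb Z^n$ to $2^{d_j}$ colors that distinguishes any two distinct points within $\ell_1$-distance $\theta_jn$.

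We work in $\mathbb R^n\times\mathbb R^{d_0}\times\dots\times\mathbb R^{d_{J-1}}$. Since $\sqrt{\theta_j}$ is summable and $J\le n$, this space has dimension at most $C_0n$ for an absolute constant $C_0$. Call the factor $\mathbb R^{d_j}$ *block $j$*, and place the plane of $\alpha$ inside block $0$.

Let $r_j^2:=768\cdot8^js$. Starting from the origin, do the following for $t=0,\dots,n$.

1. For each $0\le j<J$ such that $16^j$ divides $t$, move block $j$ to a point of $r_jA_{d_j}$ with color $\chi_j(q^j_t)$, using the scaled step of Lemma 4.3. Call the resulting position $X_t$.
2. If $t<n$, perform one round, translated to $X_t$, on the coordinates that are free at time $t$. Its final signs define $b_{t+1}-b_t$.

Every step has mean zero and finite support. The first $n$ coordinates of $X_t$ equal $sb_t$, and its block $j$ has color $\chi_j(q_t^j)$.

Block $j$ jumps at most $2n/16^j$ times. By orthogonality of martingale increments,

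$$\mathbb E\|X_n\|^2\le2sn+\sum_{j<J}61^2r_j^2\,\frac{2n}{16^j}=\mathcal O(1).$$

By Doob's inequality, there is an absolute constant $R_0$ with

$$\Pr\big(\max_t\|X_t\|>R_0\big)\le1/12.\tag{9}$$

Stop the process at the first $t$ with $\|X_t\|>R_0$. Since $\sum_{j<J}r_j^2=\mathcal O(1)$, the stopped process stays in $RB$ for an absolute constant $R$.

A *site* is a possible value of $X_t$, with $\|X_t\|\le R_0$, at a good time $t<n$. There are finitely many sites.

**Lemma 4.4.** *Let $c\ne c'$ be sites whose first $n$ coordinates are $sb$ and $sb'$. Then*

$$\|c-c'\|^2\ge32s\max\{1,\|b-b'\|_\infty\}.$$

*Proof.* Put $\nu:=b-b'$. If $\nu=0$, some block differs, so $\|c-c'\|\ge r_0$. If $\nu\ne0$ and $\|\nu\|^2\ge32n\|\nu\|_\infty$, the first $n$ coordinates already give the bound.

Otherwise, take the least $j\ge0$ with $\|\nu\|_\infty\le24\cdot8^j$. By (7), $\|\nu\|_\infty\le2\cdot8^J$, so $j<J$. Let $q,q'$ be the values of $q^j$ at good times that produce $c,c'$.

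If $j=0$, then $q=b\ne b'=q'$. If $j\ge1$, then $\|\nu\|_\infty>3\cdot8^j$, and (7) again gives $q\ne q'$. In both cases, (7) gives $\|q-q'\|_\infty\le26$.

If $q_i\ne q_i'$ and $i$ is $j$-safe for both sites, then $|\nu_i|\ge2\cdot4^j$. There are at most $\|\nu\|^2/(4\cdot16^j)\le192\cdot2^{-j}n$ such coordinates. At most $216(3/4)^jn$ coordinates are unsafe for one of the two sites. Thus

$$0<\|q-q'\|_1\le26\cdot408\,(3/4)^jn\le\theta_jn.$$

Block $j$ therefore has different colors at $c$ and $c'$, and $\|c-c'\|^2\ge r_j^2\ge32s\|\nu\|_\infty$. □

### 4.2. The hard lower level

Let $\mathcal A$ be the finite set of values that $\alpha$ can take in a round, viewed in the full space. Define

$$\psi(\zeta):=\max\Big\{\max_{i\le n}\zeta_i,\ \max_{a\in\mathcal A}\big(2\langle a,\zeta\rangle-\|a\|^2\big)\Big\},$$

$$\Psi(x):=\max_{\text{sites }c}\big\{2\langle c,x\rangle-\|c\|^2+\psi(x-c)\big\}.\tag{10}$$

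The function $\Psi$ is a maximum of finitely many affine pieces, whose slopes have norm at most $M:=2R_0+2$. Identify each affine function with its coefficient vector. Let $Y$ be the convex hull of the pieces, and set $g(x,y):=-y(x)$. This lower level is a linear program, and $h(x,y)=\Psi(x)-y(x)$.

**Theorem 4.5.** *There are absolute constants $c_1,\epsilon_0>0$ with the following property. For every $d\ge1$ and $0<\epsilon\le\epsilon_0$, there is a linear lower-level program satisfying Assumption 1, with $d_y\le d+1$, all of whose $\epsilon$-models have*

$$\kappa\ge c_1\,\frac d\epsilon\log\Big(1+\frac1{d\epsilon}\Big).$$

*Proof.* For $d<C_0$, use Lemma 4.2. Otherwise set

$$\bar\epsilon:=MR\epsilon,\qquad\eta:=4\bar\epsilon,\qquad n:=\min\{\lfloor d/C_0\rfloor,\lfloor1/(2\eta)\rfloor\}.$$

For small $\epsilon_0$ we have $n\ge1$, and the construction fits in $\mathbb R^d$. The function $g(Rx,y)/(MR)$ satisfies Assumption 1. Each of its $\epsilon$-models rescales to an $\bar\epsilon$-model of $g$ on $RB$ with the same $\kappa$. Fix such a model and let $W:=(\bar\epsilon/\tau)V$. Lemma 4.1 applies unchanged on $RB$.

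We first show that, during a round started at a site $c$, the maximum in (10) is attained by $c$. Let $x=c+\zeta$, let $c'$ be another site, and put $\Delta:=c-c'$. Lemma 4.4 gives $\|\zeta\|\le\|\Delta\|/4$. The affine part of the term for $c$ therefore exceeds that for $c'$ by

$$\|\Delta+\zeta\|^2-\|\zeta\|^2\ge\|\Delta\|^2/2.$$

By Lemma 4.4 again,

$$\psi(\Delta+\zeta)-\psi(\zeta)\le\max\{s\|b-b'\|_\infty,\ 2\sqrt s\,\|\Delta\|\}\le\|\Delta\|^2/2.$$

This proves the claim.

Now consider a bet of size $r$ on coordinate $i$ in such a round. It moves a point $\bar x$ to $x^\pm=\bar x\pm re_i$. All slacks are nonnegative at these three points, so $\psi(x-c)=\|\alpha\|^2$ at each of them.

Let $y^+$ be the affine piece of (10) indexed by $c$ and $i$, and let $y^-$ be the piece indexed by $c$ and $\alpha$. Then $y^+$ is maximal at $x^+$, and $y^-$ is maximal at both $x^-$ and $\bar x$. At $\bar x$, the piece $y^+$ lies $r$ below the maximum. Hence $(x^\pm,y^\pm)\in F_0$, and $h=r/2$ at their midpoint. By Lemma 4.1, the bet raises the conditional expectation of $W$ by at least

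$$r/2-\bar\epsilon\ge r/4.$$

No other step decreases the expectation of $W$, since $W$ is convex. By (6), a round started at a site gains at least $\ell s/16$ per free coordinate. Combining the probability of being free with (8) and (9),

$$\bar\epsilon\kappa\ge\mathbb EW(\text{final position})-W(0)\ge\frac{\ell s}{16}\,n^2\Big(1-\frac13-\frac1{12}-\frac1{12}\Big)=\frac{n\ell}{32}.$$

Here $\ell=\lfloor\log_2\frac1{n\eta}\rfloor\ge1$. If $n=\lfloor d/C_0\rfloor$, then $n=\Omega(d)$ and $\ell=\Omega(\log(1+\frac1{d\epsilon}))$. Otherwise $n=\Omega(1/\epsilon)$, while $\Lambda\le1/\epsilon$. In both cases $n\ell=\Omega(\Lambda)$, which completes the proof. □

## 5. CONCLUSIONS

Under Assumption 1, the joint convexity required by CCCP-BO can always be obtained by reformulation. If the upper-level variable is kept, the optimal worst-case loss in conditioning is $\Theta(d\log(1+\frac1{d\epsilon}))$ for small $\epsilon$. Auxiliary lower-level variables do not reduce this loss, whereas a new upper-level variable removes it. Two questions remain open: i) whether an optimal model in the original variables can be evaluated efficiently; and ii) what the loss is when the lower-level constraints depend on $x$ and are convex only in $y$.
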